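# Menu-Based, Strategy-Proof Auctions Without Free Disposal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menu-based methods such as GemNet obtain exactly strategy-proof (SP) auctions by showing each bidder a finite menu that depends only on the other bids. They resolve conflicting choices by leaving items unsold. We ask whether finite menus remain expressive for *clearing* auctions, which must allocate every item at every bid profile. For $n\ge2$ additive bidders and $m$ items with bounded values, we find a sharp threshold for *polyhedral* auctions, a class that includes all menus with a fixed finite list of lotteries and piecewise-linear prices. Polyhedral SP clearing auctions approximate all SP clearing auctions in $L^1$ if and only if $n>m$. Above the threshold, we use Cramer's rule to make the bidders absorb one another's choices exactly. At or below it, a determinant differential equation constrains every decision boundary. For two bidders and at least two items, the failure extends to all finite menus, however their lotteries and prices depend on the other bid. It also costs revenue: under a correlated prior with a smooth density, all finite-menu SP clearing auctions fall a fixed amount short of the best SP clearing auction.

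## 1 Introduction

Few optimal multi-item auctions are known in closed form, and much recent progress has been computational. *Differentiable economics* [Dütting et al. 2024] searches a parameterized class of mechanisms by gradient descent. Its success depends on the class, which should support multiple bidders, contain only strategy-proof (SP) mechanisms, and be expressive enough to approach the best of them.

GemNet [Wang, Jiang and Parkes 2024] pursues these goals with menus. Each bidder chooses from a finite list of lotteries and prices computed from the other bids. The difficulty is *menu compatibility*: the separate choices must fit together. GemNet achieves it with safety margins and price changes, and both rely on free disposal. A margin leaves part of an item unsold, and a price increase can always push a bidder to the empty bundle.

Many allocation problems have no free disposal. A procurer must assign every task, a scheduler must place every job, and an exchange must match supply with demand. Compatibility then becomes an equation. Whenever one bidder switches between two options, the others must take up exactly the difference. Every SP mechanism still has a menu representation [Hammond 1979], but the menus may be infinite, and rounding them breaks the equation. Are finite menus still expressive?

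**Our Contributions.** We show that the answer depends on whether the bidders outnumber the items. There are $n\ge 2$ additive bidders and $m$ items, with values in $[0,1]$. An auction is *clearing* if it always allocates everything. It is *polyhedral* if its allocation is constant on the cells cut out by finitely many hyperplanes. Menus with a fixed list of lotteries and ReLU price networks are polyhedral. All auctions in the following statements are exactly SP and exactly clearing.

1. **If $n>m$, polyhedral auctions are fully expressive** (Theorem 7). They approximate every auction in $L^1$, in both allocations and payments. They therefore approach the optimal revenue under every prior with a density. Each bidder need only send one of finitely many messages.
2. **If $2\le n\le m$, they are not** (Theorem 10). Some smooth auction is at positive $L^1$ distance from all polyhedral auctions, whatever their size.
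3. **If $n=2\le m$, all finite menus fail, even for revenue** (Theorem 12). Under a correlated prior with a smooth density, every finite-menu auction loses a fixed amount. Lotteries and prices may depend on the other bid in any measurable way, so this covers every two-bidder GemNet auction that clears.

The positive result starts from an identity. Suppose that three bidders choose vectors $y_1,y_2,y_3\in\mathbb R^2$ from fixed menus. Then
$$\det(y_2,y_3)\,y_1+\det(y_3,y_1)\,y_2+\det(y_1,y_2)\,y_3=0 .$$
The three trades balance, and each bidder's menu has been rescaled by a number that its own bid does not affect. The same works for $m+1$ bidders and $m$ items. The scale factors can be negative, however, which reverses incentives. We show how to combine such trades so that they approximate any target and the total is SP.

With $n\le m$ there is no such identity. Clearing instead forces each utility function to solve a differential equation of order $n$. Each flat decision boundary inherits an equation of lower order, which limits the oscillations it can carry. Smooth auctions are free of this limit.

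The negative results concern exact clearing: our examples can be approximated if a small amount may go unsold. For $3\le n\le m$ we do not treat curved decision boundaries, and the gap we prove is for a linear objective other than revenue.

### 1.1 Additional related work

RochetNet [Dütting et al. 2024] learns menus for one bidder, a setting in which finite menus are well understood [Hart and Nisan 2019; Babaioff, Gonczarowski and Nisan 2017]. Lottery affine maximizers [Curry, Sandholm and Dickerson 2023; Duan et al. 2023] are polyhedral and can be made to clear, but form a restricted family. Jiang, Parkes and Wang [2026] complement GemNet with revenue upper bounds, for auctions with free disposal.

The closest results are rigidity theorems in the tradition of Roberts [1979]. Christodoulou, Koutsoupias and Vidali [2008] characterize decisive deterministic mechanisms that divide all items between two players with real values. Dobzinski and Sundararajan [2008] characterize two-player mechanisms with a bounded approximation ratio. Anastasiadis et al. [2026] prove tight bounds for fractional truthful scheduling, whose mechanisms are clearing auctions with costs in place of values. To our knowledge, the threshold $n>m$ and the revenue gap for finite menus are new.

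Our tools have classical sources.

- Differentiating a balance condition to obtain an obstruction goes back to Laffont and Maskin [1980]. For two bidders, our equation is the ultrahyperbolic equation of John [1938].
- The Cramer relations come from the complex of Buchsbaum and Rim [1964].
- We decompose Hessians as Motzkin and Wasow [1952] do, and add ripples in the spirit of Nash [1954].
- The lower bounds use localizations of polynomials [Atiyah, Bott and Gårding 1970] and random trigonometric sums [Salem and Zygmund 1954].

## 2 Preliminaries

**Sealed-Bid Auction.** Bidder $i$ has a value vector $v_i\in[0,1]^m$, and profiles lie in $\Omega=[0,1]^{n\times m}$. An auction consists of Borel allocation rules $x_i:\Omega\to[0,1]^m$ and payments $p_i$. Here $x_{ij}$ is the probability that bidder $i$ gets item $j$. The truthful utility is $u_i=v_i\cdot x_i-p_i$. We write $\nabla_i$ and $D_i$ for the gradient and Jacobian in $v_i$. Derivatives of nonsmooth functions are distributional, on the interior of the domain.

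An auction is SP if and only if each $u_i(\cdot,v_{-i})$ is convex with subgradient $x_i(\cdot,v_{-i})$ [Rochet 1987]. In particular, a smooth allocation rule has SP payments exactly when each $D_ix_i$ is symmetric and positive semidefinite. We normalize $u_i(0,v_{-i})=0$. This gives the largest individually rational payments, so we identify an SP auction with its allocation rule $x$.

**Menu-Based Auction Design.** Bidder $i$'s menu at $v_{-i}$ is the set of pairs $(x_i,p_i)$ that it can obtain by varying its bid.

**Definition 1 [Clearing].** An auction is *clearing* if $\sum_i x_i(v)=\mathbf 1$ for every $v$.

**Definition 2 [Finite menus and polyhedral auctions].** An auction has *finite menus* if every menu is finite. No uniform bound is required. It is *polyhedral* if there are finitely many hyperplanes in $\mathbb R^{n\times m}$ such that $x$ is constant on each open cell that they cut from $\Omega$.

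Call an auction *regular* if all $x_{ij}$ are positive on $\Omega$ and $x$ extends smoothly to an open cube $U\supset\Omega$, on which $\sum_i x_i=\mathbf 1$ and every $D_ix_i$ is symmetric and positive definite. With indices modulo $n$, an example is
$$x^0_i(v)=\frac1n\mathbf 1+\frac{v_i-v_{i+1}}{2n^2}.\tag{1}$$

We use the following theorem on equations with constant coefficients.

**Theorem 3 [Ehrenpreis–Malgrange; see Hörmander 1990, Section 7.6].** *Let $U$ be open and convex, let $B$ be a matrix of polynomials, and let $f$ be a vector of smooth functions on $U$. Then $B(\partial)\varphi=f$ has a smooth solution on $U$ if and only if $r(\partial)f=0$ for every polynomial row vector $r$ with $rB=0$.*

## 3 The Determinant Menu Construction

Throughout Sections 3 and 4, $n>m$. We fix a regular auction $x$, express it through potentials, and then discretize the potentials.

### 3.1 Potentials for Balanced Trades

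Let $\kappa$ be an $n\times m$ matrix of indeterminates, with rows $\kappa_i$. Let $S$ range over sets of $m+1$ bidders. If $i$ is the $k$th smallest element of $S$, put
$$B_{i,S}(\kappa)=(-1)^k\det(\kappa_j)_{j\in S\setminus\{i\}},$$
and put $B_{i,S}=0$ for $i\notin S$. Expanding a determinant with a repeated column gives
$$\sum_i B_{i,S}(\kappa)\,\kappa_i=0.\tag{2}$$
The polynomial $B_{i,S}$ does not involve $\kappa_i$.

Write $x_i=\frac1n\mathbf 1+\nabla_iw_i$ with $w_i$ smooth on $U$. Clearing says that $\sum_i\nabla_iw_i=0$.

**Lemma 4 [Potentials].** *There are smooth functions $\varphi_S$ on $U$ with $w_i=\sum_S B_{i,S}(\partial)\varphi_S$ for every $i$.*

*Proof.* Suppose that $\sum_i r_iB_{i,S}=0$ for all $S$. Append the column $r$ to $\kappa$. All minors of order $m+1$ vanish, so $r_i=\kappa_i\cdot z$ for a vector $z$ of rational functions.

By Cramer's rule, multiplying $z$ by any maximal minor of $\kappa$ gives a polynomial vector. Since $n>m$, there are two distinct maximal minors. They are irreducible and not proportional, so they are coprime. Hence $z$ is polynomial, and
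$$\sum_i r_i(\partial)w_i=z(\partial)\cdot\sum_i\nabla_iw_i=0.$$
Theorem 3 now applies. ∎

### 3.2 From Potentials to Finite Menus

Interpolating the potentials would preserve clearing but could destroy convexity. We therefore first add small ripples that concentrate each bidder's curvature on the faces of the mesh.

**Directions.** After shrinking $U$ slightly, there are a finite set $\Xi\subset\mathbb Z^m\setminus\{0\}$ and smooth functions $a_{i,\xi}\ge0$ with
$$D_ix_i(v)=\sum_{\xi\in\Xi}a_{i,\xi}(v)\,\xi\xi^{\mathsf T}.\tag{3}$$
Indeed, the convex cone generated by all integer matrices $\xi\xi^{\mathsf T}$ is dense in the positive semidefinite cone. Every positive definite matrix is therefore interior to the cone of finitely many of them. Near such a matrix, the coefficients can be chosen smooth and nonnegative. A partition of unity over the compact set of matrices $D_ix_i(v)$ gives (3). We include the unit vectors in $\Xi$.

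**Ripples.** Let $q(t)=\frac12\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. The function $\bar q(t)=t^2/2+q(t)$ is convex, and is affine between consecutive integers.

For each $i$, choose a set $S(i)\ni i$. Use Theorem 3 to solve the scalar equations $B_{i,S(i)}(\partial)\psi_{i,\xi}=a_{i,\xi}$. For $h$ the reciprocal of a large integer, define
$$\varphi^h_S(v)=\varphi_S(v)+h^2\sum_{i:\,S(i)=S}\ \sum_{\xi\in\Xi}\psi_{i,\xi}(v)\,q(\xi\cdot v_i/h).\tag{4}$$

**Mesh.** Take the barycentric subdivision of the periodic arrangement $\{\xi\cdot z\in\mathbb Z\}$, $\xi\in\Xi$, and scale it by $h$. This triangulates $[0,1]^m$ by simplices of finitely many shapes.

The unscaled triangulation is periodic and has rational vertices. Hence the facets of the mesh lie in a family $\mathcal W$ of $O(1/h)$ rational hyperplanes. These cut the cube into $O(h^{-m})$ cells, each contained in one simplex.

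A bidder's *message* is a cell $c_i$ whose closure contains its bid, with ties broken by a fixed rule. Let $\sigma_i$ be the simplex containing $c_i$.

**Menus.** For a function $f$ on the cube, let $\nabla^\sigma f$ be the gradient of the affine function that agrees with $f$ at the vertices of $\sigma$. Write $\nabla_j^{\sigma_j}$ when this operator acts on $v_j$. Operators belonging to different bidders commute.

Given the other bidders' messages, define a function of $v_i$ by
$$f_i=\sum_{S\ni i}B_{i,S}\big(\nabla_1^{\sigma_1},\dots,\nabla_n^{\sigma_n}\big)\,\varphi_S^h.\tag{5}$$
In the term for $S$, each variable $v_j$ with $j\notin S$ is set to a designated vertex of $\sigma_j$.

Finally, let $\rho(z)=Mh^2\sum_{W\in\mathcal W}\operatorname{dist}(z,W)$, for a constant $M$ chosen below. This function is convex and is affine on each cell. The auction allocates
$$x_i^h=\frac1n\mathbf 1+\nabla^{\sigma_i}f_i+\nabla\rho(c_i)-\nabla\rho(c_{i+1}).\tag{6}$$

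## 4 Exact Strategy-Proofness and Expressiveness

Constants in this section may depend on $x$ and on the choices above, but not on $h$ or the messages. The *kink* of a continuous piecewise-affine function across a facet is the jump in its normal derivative. On a subdivided cube, such a function is convex exactly when all its kinks are nonnegative.

**Lemma 5 [Small negative kinks].** *Fix the other bids $v_{-i}$. The piecewise-affine interpolant of $f_i$ has gradient $\nabla_iw_i(v)+O(h)$, and all its kinks are at least $-Ch^2$.*

*Proof.* (I) We expand (5) using the three kinds of terms in (4).

- On a smooth function, each difference operator equals the corresponding derivative up to $O(h)$. The terms $\varphi_S$ thus contribute $w_i(\cdot,v_{-i})+O(h)$, in the $C^3$ norm in $v_i$.
- A ripple of a bidder $j\ne i$ has size $O(h^2)$ and is smooth in all variables other than $v_j$. It receives one difference quotient in $v_j$. It therefore contributes $O(h)$ in the same norm.
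- In bidder $i$'s own ripples, the factor $q(\xi\cdot v_i/h)$ passes through the operator. By the choice of $\psi_{i,\xi}$, its coefficient becomes $h^2(a_{i,\xi}+O(h))$.

Hence, for a smooth $g$ with $\|g-w_i(\cdot,v_{-i})\|_{C^3}=O(h)$,
$$f_i(v_i)=g(v_i)+h^2\sum_\xi a_{i,\xi}(v)\,q(\xi\cdot v_i/h)+O(h^3).$$
This gives the gradient estimate.

(II) Let $z$ lie on a facet between two simplices. Taylor's formula and (3) show that, on both simplices,
$$f_i(v_i)=\ell(v_i)+h^2\sum_\xi a_{i,\xi}(z,v_{-i})\,\bar q(\xi\cdot v_i/h)+O(h^3)$$
for one affine function $\ell$. The main term is convex. It is also affine on each simplex, so interpolation reproduces it exactly. An error of $O(h^3)$ at the vertices changes each gradient by $O(h^2)$. ∎

**Theorem 6 [Exact Strategy-Proofness and Clearing].** *Let $n>m$ and let $x$ be regular. For a suitable $M$ and all small $h$, rule (6) is SP and clearing on all of $\Omega$. It is polyhedral, its menus have $O(h^{-m})$ elements, and $\|x^h-x\|_\infty=O(h)$.*

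*Proof.* (I) For each $S$, identity (2) holds with the commuting operators $\nabla_i^{\sigma_i}$ in place of the $\kappa_i$. Thus $\sum_i\nabla^{\sigma_i}f_i=0$. The terms in $\rho$ cancel cyclically, so $\sum_ix_i^h=\mathbf 1$.

(II) Fix the other messages. Then $x_i^h$ is the gradient on $c_i$ of the sum of three functions: the interpolant of $f_i$, the function $\rho$, and a linear function. None of them depends on bidder $i$'s bid. Every kink of $\rho$ equals $2Mh^2$. Taking $M=C$ in Lemma 5 makes the sum convex. Its gradient on a cell is a subgradient throughout the cell's closure, so SP also holds at ties.

(III) Since $|\mathcal W|=O(1/h)$, we have $\nabla\rho=O(h)$. Lemma 5 gives $x^h=x+O(h)$. The entries of $x$ are bounded away from zero, so $x^h\ge0$ for small $h$. The remaining claims hold because $x^h$ depends only on the messages. ∎

**Theorem 7 [Expressiveness].** *Let $n>m$. Every SP clearing auction is the $L^1(\Omega)$ limit, in allocations and payments, of polyhedral SP clearing auctions with finitely many messages. For every prior with a density, these auctions approach the optimal revenue among SP, individually rational clearing auctions.*

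*Proof.* Let $Z$ have a smooth density supported in $[\frac13,\frac23]^{n\times m}$. For $0<\eta<1$, the auction
$$(1-\eta)\,\mathbb E\,x\big((1-\eta)v+\eta Z\big)+\eta\,x^0(v)$$
is regular. It converges to $x$ in $L^1$ as $\eta\to0$. Theorem 6 now gives convergence of allocations.

For fixed $v_{-i}$, the utilities are uniformly Lipschitz and vanish at $0$. By Arzelà–Ascoli, two such functions are uniformly close if their gradients are close in $L^1$. So the payments converge in measure. They are bounded, and hence they converge in $L^1$ and against every density. ∎

The theorem also yields linear programs for the continuous problem. For a fixed finite arrangement of rational hyperplanes, the SP clearing auctions that use its cells as messages form a polytope, since incentive constraints need only be checked at vertices of cells. As the arrangement grows to include every rational hyperplane, the optimal values converge to the optimal revenue.

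Theorem 7 holds for unit-demand bidders too. Their extra constraints $\sum_jx_{ij}\le1$ are strict for $x^0$ when $n>m$, so they survive the $O(h)$ error.

## 5 Limits of Representation Capacity

Now let $2\le n\le m$, and let $P(\kappa)=\det(\kappa_{ij})_{i,j\le n}$. Clearing gives $\sum_i\partial u_i/\partial v_{ij}=1$ for every item $j$. Apply the $(1,j)$ cofactor of $P$ as a differential operator, and sum over $j\le n$. The result is
$$P(\partial)u_1=0.\tag{7}$$
We study the nonnegative measures $\mu_j=\partial x_{1j}/\partial v_{1j}$, which solve the same equation. Each has mass at most $1$ on the open unit cube.

Call a nonnegative measure $\nu$ *low-order* if $Q(\partial)\nu=0$ for some nonzero homogeneous polynomial $Q$ of degree less than $n$ in the variables of $P$. A *mixture* is a sum or integral of measures.

### 5.1 Decision Boundaries Carry Few Oscillations

**Lemma 8 [Flat boundaries].** *For a polyhedral SP clearing auction, $\mu_1$ is a finite sum of low-order measures.*

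*Proof.* The measure $\mu_1$ is the sum of its restrictions to finitely many hyperplanes $W=\{\xi\cdot v=c\}$ with $\xi_{11}\neq0$. Fix one, and expand
$$P(\kappa+t\xi)=\sum_{k=0}^r t^kQ_k(\kappa),\qquad Q_r\ne0.$$
The cofactors of $P$ are linearly independent, so $r\ge1$. Thus $Q_r$ is homogeneous of degree $n-r<n$.

Take a test function $\phi$, and a smooth compactly supported $\psi$ on $\mathbb R$ with $\psi^{(r)}(0)=1$. Testing $P(\partial)\mu_1=0$ against $\phi(v)\psi(t(\xi\cdot v-c))$ gives
$$\sum_{k=0}^r t^k\int\psi^{(k)}\big(t(\xi\cdot v-c)\big)\,Q_k(\partial)\phi\;d\mu_1=0.$$
Divide by $t^r$ and let $t\to\infty$. Dominated convergence yields $\int_WQ_r(\partial)\phi\,d\mu_1=0$. ∎

**A curve of frequencies.** Consider matrices with rows $\kappa_i=\lambda_i\delta_i$. Here the $\delta_i\in\mathbb R^m$ vanish outside the first $n$ coordinates, and
$$\sum_i\delta_i=0,\qquad \lambda_1=\delta_{11}=1.$$
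The free parameters are $\lambda_2,\dots,\lambda_n$ and the remaining entries of $\delta_1,\dots,\delta_{n-1}$.

Over $\mathbb C$, multiples of these matrices are dense among the singular $n\times n$ matrices. The determinant is irreducible. So for a nonzero homogeneous $Q$ of degree less than $n$, the expression $Q(\kappa)$ is a nonzero polynomial in the parameters. Its degree in each parameter is less than $n$.

List the parameters as $z_0=\delta_{12},z_1,z_2,\dots$, and substitute $z_a=t^{n^a}$. The monomials of $Q(\kappa)$ remain distinct. Thus $Q(\kappa(t))$ is a nonzero polynomial in $t$, of degree at most some $D=D(n)$.

For a large integer $L$, set
$$t_l=1+l/L,\qquad \kappa^l=\kappa(t_l),\qquad R=L^{D+3},\qquad E_l(v)=e^{\mathrm iR\kappa^l\cdot v}\qquad(1\le l\le L).$$
Define $\delta_i^l$ and $\lambda_i^l$ in the same way. From now on, constants are independent of $L$.

**Lemma 9 [Oscillation bound].** *Let $\nu$ be a mixture of low-order measures on an open set. Let $\chi_1,\dots,\chi_L$ be smooth functions supported in a compact subset $K$. Then*
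$$\sum_{l=1}^L\Big|\int\chi_lE_l\,d\nu\Big|\le C\,\nu(K)\max_l\|\chi_l\|_{C^n},$$
*where $C$ depends only on $n$ and $m$.*

*Proof.* The inequality is preserved by mixing, so assume that $Q(\partial)\nu=0$. Normalize $Q$ to have coefficient norm $1$, and normalize $\max_l\|\chi_l\|_{C^n}=1$.

By compactness, the coefficient norm of $Q(\kappa(t))$ is bounded below. At most $D$ of the points $t_l$ lie at distance less than $1/(2L)$ from a complex root of this polynomial. These indices contribute at most $D\nu(K)$.

At every other index, factoring the polynomial gives $|Q(\kappa^l)|\ge cL^{-D}$. If $d=\deg Q$, then
$$Q(\partial)(\chi_lE_l)=(\mathrm iR)^dQ(\kappa^l)\chi_lE_l+O(R^{d-1})$$
on $K$. The left side integrates to zero against $\nu$. Each such index therefore contributes $O(L^D/R)\,\nu(K)$. ∎

### 5.2 An Auction That Polyhedral Menus Cannot Approach

We use a standard fact about random signs. Consider a fixed number of sums $\sum_l\epsilon_lb_l(v)\cos(R\kappa^l\cdot v)$ on a fixed box, with the $b_l$ uniformly bounded and uniformly Lipschitz. Some signs $\epsilon_l=\pm1$ make all these sums $O(\sqrt{L\log L})$ everywhere. To see this, apply Hoeffding's inequality on a grid of spacing $1/(LR)$. The grid has $L^{O(1)}$ points, and each sum changes by $O(1)$ between neighboring points.

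**Theorem 10 [Polyhedral auctions are not expressive].** *Let $2\le n\le m$. There are a regular auction $x^*$ and a smooth function $\omega$ such that every polyhedral SP clearing auction $x$ satisfies*
$$\int_\Omega\omega\,x_{11}\le\int_\Omega\omega\,x^*_{11}-1.$$
*In particular, $x^*$ is at positive $L^1$ distance from this class.*

*Proof.* (I) With $\gamma=c/\sqrt{L\log L}$, define
$$x_i^*=x_i^0+\frac\gamma R\sum_l\epsilon_l\,\delta_i^l\sin(R\kappa^l\cdot v).$$
This rule clears because $\sum_i\delta_i^l=0$. Its entries are positive for large $L$. Its Jacobians
$$D_ix_i^*=\frac{I}{2n^2}+\gamma\sum_l\epsilon_l\,\lambda_i^l\,\delta_i^l(\delta_i^l)^{\mathsf T}\cos(R\kappa^l\cdot v)$$
are symmetric. For suitable signs and a small constant $c$, they are positive definite. Thus $x^*$ is regular.

(II) Fix a smooth $\chi\ge0$ with integral $1$, supported in the open cube. Put $T=\sum_l\epsilon_l\cos(R\kappa^l\cdot v)$ and $\omega=-\partial(\chi T)/\partial v_{11}$. Then $\int\omega\,x_{11}=\int\chi T\,d\mu_1$. By Lemmas 8 and 9, this is bounded by a constant for all polyhedral SP clearing auctions.

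(III) For $x^*$, the density of $\mu_1$ is $1/(2n^2)+\gamma T$. We have $\kappa^l_{11}=1$, and $|\kappa^l_{12}-\kappa^{l'}_{12}|\ge1/L$ for $l\ne l'$. Integration by parts bounds each nonconstant term of $T$ and $T^2$, integrated against $\chi$, by $O(L/R)$. Therefore
$$\int\omega\,x_{11}^*=\frac{\gamma L}{2}+O(L^3/R),$$
which tends to infinity. Fix $L$ large enough. ∎

With free disposal, $x^*$ is easy to approximate. Round the other bids to a grid of spacing $h$, and offer each bidder the tangent planes of its utility at the grid points. By strong convexity, its choice is within $O(h)$ of $x_i^*$. Scaling all menus by $1-O(h)$ restores feasibility. Theorem 10 says that the unsold remainder can be made as small as we like, but never zero.

## 6 Two Bidders: Arbitrary Finite Menus and Revenue

### 6.1 Curved Decision Boundaries

We use these facts about a function $g$ of locally bounded variation (BV) on a planar rectangle [Ambrosio, Fusco and Pallara 2000, Chapters 2–3].

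- Each partial derivative of $g$ is the integral, over the other coordinate, of the derivatives of its one-dimensional sections.
- If almost all these sectional derivatives are purely atomic, then $Dg$ is carried by a countably rectifiable curve. It is absolutely continuous with respect to length on this curve, and points along the normal.
- Two countably rectifiable curves have the same tangent at almost every common point, with respect to length.

Every curl-free vector measure on a rectangle is the gradient of a BV function.

**Lemma 11 [Finite menus].** *For $n=m=2$ and any SP clearing auction with finite menus, $\mu_1$ and $\mu_2$ are mixtures of low-order measures.*

*Proof.* Replace $v_2$ by $-v_2$ and write $X=x_1$. In each variable $v_i$ separately, $X$ is then a subgradient of a convex piecewise-affine function. Put $\nu_i=\operatorname{tr}D_iX\ge0$. Both Jacobians are symmetric, so
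$$\nabla_2\nu_1=\nabla_1\nu_2.\tag{8}$$

(I) *Almost all values of $X$ lie in a countable set.* Call $v$ good if $X(v_1,\cdot)$ takes the value $X(v)$ on a set of positive measure. Menus are finite, so almost every $v$ is good.

For almost every $v$, the set of $v_1'$ with $X(v_1',v_2)=X(v)$ has positive measure, and $(v_1',v_2)$ is good for almost all such $v_1'$. By Fubini's theorem, the level set through $v$ has positive measure. Only countably many level sets do. Let $Y$ be the set of their values.

Choose one unit vector $\xi$ on each line spanned by a nonzero difference of two elements of $Y$. Then $D_iX=\sum_\xi\xi\xi^{\mathsf T}\nu_{i,\xi}$. For fixed $v_{-i}$, the measure $\nu_{i,\xi}$ is length on the decision boundaries normal to $\xi$, weighted by the size of the jump in $X$. Since $\mu_j=\sum_\xi\xi_j^2\nu_{1,\xi}$, it suffices to treat each $\nu_{1,\xi}$.

(II) *Equation (8) holds for each direction separately.* Let $A$ be the countable additive group generated by the distances between points of $Y$. For any nonzero, finitely supported family $(\alpha_\xi)$ in $A$, the rational function $e\mapsto\sum_\xi\alpha_\xi/(\xi\cdot e)$ is nonzero, because its terms have distinct poles. For almost every $e\in\mathbb R^2$, all of these functions are defined and nonzero at $e$. Fix such an $e$.

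For small $a>0$, let $J_{i,\xi}(v)$ be the total jump across boundaries normal to $\xi$ as $v_i$ moves to $v_i+ae$. For almost every $v$, these numbers lie in $A$ and only finitely many are nonzero. Integrating the translates of $\nu_{i,\xi}$ along this segment gives the function $J_{i,\xi}/|\xi\cdot e|$.

Now integrate the $e$-component of (8) over the displacements $(te,t'e)$ with $0\le t,t'\le a$. For almost every $v$ whose displacements stay in the domain,
$$\sum_\xi\frac{J_{1,\xi}(v_1,v_2+ae)-J_{1,\xi}(v)-J_{2,\xi}(v_1+ae,v_2)+J_{2,\xi}(v)}{|\xi\cdot e|}=0.$$
By the choice of $e$, every numerator vanishes. Divide by $a^2$, let $a\to0$, and use two independent choices of $e$. We obtain
$$\nabla_2\nu_{1,\xi}=\nabla_1\nu_{2,\xi}.\tag{9}$$

(III) *The measures have densities along the boundaries.* Fix $\xi$ and write $v_i=s_i\xi+y_i\xi^\perp$. The sections of the domain at fixed $s$, or at fixed $y$, are rectangles. Let $\pi$ be the $s$-marginal of $\nu_{1,\xi}+\nu_{2,\xi}$, and disintegrate $\nu_{i,\xi}=\nu_i^s(dy)\,\pi(ds)$.

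By (9), for $\pi$-almost every $s$,
$$\partial_{y_2}\nu_1^s=\partial_{y_1}\nu_2^s.\tag{10}$$
So $(\nu_1^s,\nu_2^s)$ is the gradient of a BV function. By the first fact above, the $y_2$-marginal of $\nu_1^s$ is absolutely continuous. Given $(s,y_2)$, the measure $\nu_{1,\xi}$ is also absolutely continuous in $y_1$, because it is weighted length on segments parallel to $\xi^\perp$. The same holds with the bidders exchanged. Therefore
$$\nu_{i,\xi}=F_i(s,y)\,dy\,\pi(ds).$$

(IV) *The direction of $F=(F_1,F_2)$ depends only on $s$.* By (9), for almost every $y$ the measure $F(\cdot,y)\pi$ is the gradient of a BV function of $s$. Its $i$th component is carried by a set that meets each $s_i$-line finitely often, since menus are finite. The second and third facts then show that, for almost every pair $(y,y')$, the vectors $F(s,y)$ and $F(s,y')$ are parallel for $\pi$-almost every $s$.

By Fubini's theorem, $F(s,y)=w(s)\bar F(s,y)$ for a nonzero vector $w(s)$ and a scalar $\bar F$. Equation (10) says that $w_1(s)\partial_{y_2}-w_2(s)\partial_{y_1}$ annihilates $\nu_1^s$. Viewed as a measure on the profile space, $\nu_1^s$ is therefore low-order. ∎

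### 6.2 The Revenue Gap

We start from a prior under which a large family of auctions is nearly tied for optimality. We then perturb the prior so that it rewards oscillation.

**Theorem 12 [Finite menus lose revenue].** *Let $n=2$ and $m\ge2$. There are a correlated prior with a smooth density on $\Omega$, an SP clearing auction $x^*$, and $c>0$ with the following property. Every SP, individually rational clearing auction with finite menus earns at least $c$ less than $x^*$.*

*Proof.* We first use two items and values in $[0,H]$, where $H\ge100$. Constants are independent of both $L$ and $H$. For $n=2$, our frequencies are $\kappa^l=(\delta^l,-t_l^2\delta^l)$ with $\delta^l=(1,t_l)$.

(I) *The base prior.* Draw $\tau$ uniformly from $[\frac13,\frac23]$ and put $\theta=(\tau,1-\tau)$. Independently draw $s_1,s_2\in[0,H]$ with $\Pr[s_i\ge z]=1/(1+z)$. Set $v_i=s_i\theta$, and call the resulting prior $F_H$.

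For an SP clearing auction, $g(\tau,s)=\theta\cdot x_1(v)$ lies in $[0,1]$. It is nondecreasing in $s_1$ and nonincreasing in $s_2$. The total payment is
$$\operatorname{Rev}_x=(s_1-s_2)g+s_2-u_1-u_2,\qquad \partial_{s_1}u_1=g,\quad\partial_{s_2}u_2=1-g.$$
The virtual value [Myerson 1981] of $s_i$ is $-1$ below $H$, and is $H$ at the atom. Let $V_H$ be the expected larger virtual value. Then
$$\int\operatorname{Rev}_x\,dF_H=V_H-\mathbb E_\tau\int_0^H\frac{1-g(\tau,H,z)+g(\tau,z,H)}{(1+z)^2}\,dz\ \le\ V_H.\tag{11}$$

(II) *The auction.* Let $\beta$ be smooth, equal to $1$ on $(-\infty,20]$ and to $0$ on $[21,\infty)$. Define $x_2^*=\mathbf 1-x_1^*$ and
$$x_1^*=\Big(\frac1{1+e^{v_{2j}-v_{1j}}}\Big)_{j=1,2}+\frac\gamma R\sum_l\epsilon_l\,\delta^l\,\beta(\delta^l\cdot v_1)\,\beta(\delta^l\cdot v_2)\sin(R\kappa^l\cdot v).$$
Both Jacobians are symmetric. On the nonnegative orthant, the sum vanishes outside $[0,21]^{2\times2}$. As in Theorem 10, we can choose the signs and take $\gamma$ of order $1/\sqrt{L\log L}$ so that $x^*$ is SP and clearing on the whole orthant. By dominated convergence, its loss in (11) tends to zero as $H\to\infty$.

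(III) *The perturbation.* Fix a nonzero smooth $\chi(\tau,s)\ge0$ supported in $(\frac13,\frac23)\times(9,10)\times(1,2)$. On this support,
$$\kappa^l\cdot v=(\delta^l\cdot\theta)(s_1-t_l^2s_2)\ge1.$$
Define
$$\Lambda(x)=R\sum_l\epsilon_l\int\chi\,\sin(R\kappa^l\cdot v)\operatorname{Rev}_x\,d\tau\,ds .$$
The phase is linear in each $s_i$, with slope at least $R$ in absolute value. Since $g$ is monotone, two integrations by parts bound the integrals of $s_2$, $u_1$ and $u_2$ by $O(R^{-2})$. Hence
$$\Lambda(x)=\sum_l\epsilon_l\operatorname{Im}I_l+O(L/R),\qquad I_l=R\int\chi\,(s_1-s_2)\,g\,E_l\,d\tau\,ds.$$

For $x^*$, the cutoffs equal $1$ on the support of $\chi$. The $s_1$-slopes of two distinct phases differ by at least $R/(3L)$. The diagonal terms therefore dominate, and for some $c'>0$,
$$\Lambda(x^*)\ge c'\gamma L-O(L^3/R)\longrightarrow\infty.\tag{12}$$

(IV) *A bound on $\Lambda$.* Let $x$ be a smooth SP clearing auction whose measures $\mu_1,\mu_2$ are mixtures of low-order measures. We show that $\Lambda(x)\le C_0$.

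The integrals $I_l$ are taken over the hypersurface $\Gamma=\{G=0\}$, where $G(v)=\det(v_1,v_2)$. We use (7) to move them into the interior, where Lemma 9 applies. Let $\mathfrak d(G)$ be the Dirac measure composed with $G$. In the open orthant it equals $J\,d\tau\,ds$, with $J$ smooth and positive. The product rule and the identity $G\,\mathfrak d'(G)=-\mathfrak d(G)$ give, for smooth $\Psi$,
$$P(\partial)\big(1_{G>0}\Psi\big)=1_{G>0}\,P(\partial)\Psi+\mathfrak d(G)\,(\Psi+v\cdot\nabla\Psi).\tag{13}$$

Put $a^l=\nabla P(\kappa^l)$. For $z\in\Gamma$, direct calculation gives $G(z+ta^l)=t\,\kappa^l\cdot z$. So $a^l$ is uniformly transverse to $\Gamma$ on the support of $\chi$. Take a smooth cutoff $\zeta$ that equals $1$ near zero and has sufficiently small support. Define an $\mathbb R^2$-valued function by
$$b_l(z+ta^l)=\zeta(t)\,\frac{\chi\,(s_1-s_2)}{J\,\kappa^l\cdot z}\,\theta,$$
where $(\tau,s)$ are the coordinates of $z$. The $b_l$ have uniformly bounded derivatives. Their supports lie in a fixed compact subset of $(0,H)^{2\times2}$.

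Each component of $x_1$ solves $P(\partial)x_{1j}=0$. Pair $x_1$ with (13) for $\Psi=b_lE_l$. Since $P(\kappa^l)=0$, we get
$$0=\mathrm iI_l+\mathrm iR\int x_1\cdot A_l\,E_l\,dv+\int_{G>0}x_1\cdot\big(P(\partial)b_l\big)E_l\,dv+\int x_1\cdot(b_l+v\cdot\nabla b_l)\,E_l\,\mathfrak d(G).$$
Here $A_l=1_{G>0}\,(a^l\cdot\nabla)b_l$. It is smooth, because $\zeta'$ vanishes near zero.

The last two integrals are $O(1/R)$, for these reasons.

- In the first, $1_{G>0}\,x_{1j}$ has variation at most $2$ on each $v_{1j}$-line, and $\kappa^l_{1j}\ge1$.
- In the second, $b_l+v\cdot\nabla b_l$ is parallel to $\theta$ on $\Gamma$, since $\theta$ is constant along rays. The integrand therefore involves only $g$, which is monotone in $s_1$.

In the remaining integral, integrate the $j$th component by parts in $v_{1j}$. The term in which the derivative falls on $A_{l,j}$ is again $O(1/R)$, by monotonicity. Thus
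$$|I_l|\le\sum_{j=1}^2\Big|\int A_{l,j}E_l\,d\mu_j\Big|+O(1/R).$$
The mass of $\mu_j$ on a fixed compact set is bounded. Lemma 9 gives $\sum_l|I_l|=O(1)$, as required.

(V) *The gap.* By (12), fix $L$ with $\Lambda(x^*)\ge C_0+3$. On the support of $\chi$, the density of $F_H$ in $(\tau,s)$ is positive and does not depend on $H$. So we can fix $\alpha>0$ such that
$$F=F_H+\alpha R\,\chi\sum_l\epsilon_l\sin(R\kappa^l\cdot v)\,d\tau\,ds$$
is a nonnegative measure for every $H$. Choose $H$ so large that the loss of $x^*$ in (11) is at most $\alpha$.

Under $F$, the auction $x^*$ earns at least $V_H+\alpha(C_0+2)$. Every auction covered by (IV) earns at most $V_H+\alpha C_0$. Normalizing $F$ preserves a positive gap.

(VI) *Smoothing the prior.* Give items $3,\dots,m$ value zero, and let $x^*$ split them equally. Let $Z$ have a smooth density supported in $(0,1)^{2\times m}$. Our prior is the law of $v+\eta Z$, with $v\sim F$ and $0<\eta<1$. It has a smooth density on $[0,H+1]^{2\times m}$.

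Let $x$ be any finite-menu SP clearing auction on this cube. Let $x^\eta(v)$ be the allocation of the first two items under $\mathbb E\,x(v+\eta Z)$. This is a smooth average of two-item finite-menu SP clearing auctions. By Lemma 11, it is covered by (IV).

The revenue of $x^\eta$ under $F$ differs from that of $x$ under the smoothed prior by $O(m\eta)$, uniformly in $x$. Indeed, the shift changes each bidder's value for its allocation by at most $m\eta$, and the same bound holds for the change in utility normalization. The revenue of the smooth auction $x^*$ also changes by a vanishing amount as $\eta\to0$. So the gap survives for small $\eta$. Rescaling the values to $[0,1]$ completes the proof. ∎

## 7 Closing Remarks

Menu-based learning has relied on the seller to keep whatever the bidders leave behind. When $n>m$, the bidders can play this role for one another, and polyhedral menus lose nothing in the limit. When $2\le n\le m$, exact clearing puts some auctions out of reach of every polyhedral architecture. With two bidders and at least two items, no finite-menu architecture is revenue-optimal among clearing auctions for all priors, however large its networks are.

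Several questions remain. For $3\le n\le m$, we do not know whether the obstruction extends to all finite menus, or whether it appears in revenue. For two bidders, we do not know whether it appears under independent values, and we have not tried to make the gap large. For $n>m$, our menus have $O(h^{-m})$ elements at accuracy $O(h)$ for a fixed regular target, and it would be useful to learn whether determinant trades can be trained efficiently.
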